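# Randomized Systematic Sampling with Comparable Weights Has Nearly Maximal Entropy at Small Sampling Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that randomized systematic sampling with unequal probabilities becomes indistinguishable from maximum entropy sampling as the sampling fraction $f$ goes to zero, provided that the ratio of the largest to the smallest weight is bounded. For small $f$, the entropy deficit is $O(f^{1/10})$ and the total variation distance is $O(f^{1/20})$, uniformly over populations and sample sizes. A worst-case lower bound of order $f^2$ shows that the condition $f\to0$ cannot be dropped. When the population is drawn independently from a superpopulation, the sample is also close in total variation to an independent size-biased sample. These results apply to every statistic, including matching estimators with estimated scores. As an application, the wild bootstrap for de-biased mass-imputation, which uses no joint inclusion probabilities, has correct asymptotic coverage under this design when the scores are known, the prognostic score is correct, and moment conditions hold.

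## 1. Introduction

This paper studies when a survey with unequal weights can be analyzed without knowing its joint inclusion probabilities. The question arises in Kalay (2021), who imputes an outcome from a nonprobability sample into a probability sample by Double Score Matching (DSM). His confidence intervals extend the wild bootstrap of Otsu and Rai (2017) and use the design only through the weights. They cover well in simulations with probability proportional to size (PPS) sampling, and he leaves their validity under unequal weights open.

A central limit theorem for weighted totals does not settle such a question, because a matching estimator is a discontinuous function of the whole sample. We therefore approximate the distribution of the sample itself.

We consider a standard PPS method, *randomized systematic sampling* (Goodman and Kish, 1950; Hartley and Rao, 1962). The units are shuffled and laid end to end as intervals, and an equally spaced grid selects the sample. The method is easy to run, but the probability of a given sample is a sum over all orderings and depends on the arithmetic of the weights.

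The natural benchmark is the maximum entropy design, whose theory is due to Hájek (1964, 1981). Berger (1998) extended its central limit theorem to designs whose Kullback–Leibler divergence from it vanishes. Empirical process and bootstrap results have since been built on such *high entropy* conditions (Conti et al., 2020; Han and Wellner, 2021).

Randomized systematic sampling is commonly treated as a high entropy design (Brewer and Donadio, 2003), and Grafström (2010) compares the entropies of designs numerically. We know of no proof that it satisfies the condition. The closest work concerns second-order inclusion probabilities and variances (Hartley and Rao, 1962; Knottnerus, 2011; van Berkel and Vondenhoff, 2026). Such information does not by itself determine even asymptotic normality (J. Chen, 2026). In mass-imputation, Yang, Kim and Hwang (2021) assume comparable weights and a vanishing sampling fraction, and add a central limit theorem for the design as a further assumption.

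We prove the high entropy property under the first two of these assumptions alone. No smoothness or non-lattice condition is placed on the weights, and the sampling fraction may vanish arbitrarily slowly. The entropy is of order $n\log(N/n)$ for a sample of size $n$, and we determine it up to an additive $o(1)$.

The proof cuts the shuffled list into halves, which are conditionally independent instances of the same problem. Averaging over the halves contracts dependence of order three and higher, as in the renormalization proof of the central limit theorem. Dependence of order two does not contract, so we show that its contributions from all scales are summable. We use the chain argument behind the inequality of Erdős (1945), and the standard identities for random restrictions and noise stability (O'Donnell, 2014). Han and Niles-Weed (2024) obtain related dimension-free bounds for shuffled independent observations.

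Section 2 presents the design and the main results. Section 3 applies them to inference with a nonprobability sample, and Section 4 concludes. The Appendix contains all proofs.

## 2. The Entropy of Randomized Systematic Sampling

Let $\mathcal U$ be a population of size $N$. The probability sample $S_B$ has fixed size $n$, inclusion probabilities $p_i\in(0,1)$ with $\sum_ip_i=n$, and weights $d_i=1/p_i$. Write $f=n/N$ and $p=\max_ip_i$.

**Assumption 1.** $\max_i d_i/\min_i d_i\le\kappa$.

Under Assumption 1, $f\le p\le\kappa f$. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$. Constants $C_\ell$ may also depend on $\ell$.

### 2.1. The Designs

Give the units independent uniform times $t_i\in[0,1]$, and let the starting point $\phi$ be independent and uniform on $[0,1]$. Put

$$X_t=\phi+\sum_ip_i1\{t_i\le t\},\qquad I_i=\lfloor X_{t_i}\rfloor-\lfloor X_{t_i}-p_i\rfloor. \tag{1}$$

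The randomized systematic design $P$ is the law of $\{i:I_i=1\}$. It has size $n$ and inclusion probabilities $p_i$.

Let $Q$ be Poisson sampling, which selects units independently with probabilities $p_i$. The rejective design is $R=Q(\cdot\mid |S|=n)$. Let $R^*$ maximize the entropy $H$ among designs of size $n$ with inclusion probabilities exactly $p_i$. It has the form $R^*(S)\propto\prod_{i\in S}o_i$ for some $o_i>0$, and its inclusion indicators have nonpositive covariances (Hájek, 1981; Chen, Dempster and Liu, 1994).

The proof needs the same objects for parts of the population. A *list* $L$ is a subset of $\mathcal U$ together with a **fixed** real starting point $\phi$. Its mass is $w_L=\sum_{i\in L}p_i$. Rule (1) selects exactly

$$n_L=\lfloor\phi+w_L\rfloor-\lfloor\phi\rfloor$$

of its units, and $|n_L-w_L|<1$. Let $P_L$ be the resulting law and $Q_L$ be Poisson sampling on $L$. Define

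$$Z_L=Q_L(|S|=n_L),\qquad R_L=Q_L(\cdot\mid |S|=n_L),\qquad D_L=P_L-R_L.$$

For a signed measure $F$ on the subsets of $L$ of size $n_L$, define

$$\|F\|^2=\sum_S\frac{F(S)^2}{R_L(S)},\qquad \hat F(J)=\sum_SF(S)\prod_{i\in J}\frac{1\{i\in S\}-p_i}{\sqrt{p_i(1-p_i)}},\qquad |F|_\ell^2=\sum_{|J|=\ell}\hat F(J)^2.$$

Thus $\|D_L\|^2=\chi^2(P_L\|R_L)$, and $|D_L|_\ell$ compares the moments of order $\ell$. Note that $|D_L|_0=0$.

If the time axis is cut into intervals, then given the units in each interval, the pieces are sampled independently. Each piece is a list that starts where the previous one ends.

### 2.2. Asymptotic Results

In the three lemmas, Assumption 1 holds and $p$ is below a constant depending on $\kappa$. Put

$$\delta=p^{1/3},\qquad W=p^{-1/9},\qquad \varepsilon=p^{1/20}.$$

**Lemma 1.** *Cut a list $L$ of mass $w$ into two pieces. Let $A$ be the first or the last piece, with time length $\alpha\in[p^{1/4},1/2]$ and $\alpha w\ge1/2$, and let $B$ be the other piece. Let $G$ be the event $|w_A-\alpha w|\le\delta\alpha w$. Below, $E$ averages over the contents of the pieces, and suprema are taken over $G$.*

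*(i) With a remainder satisfying $\|F_0\|\lesssim p^{1/6}$,*

$$D_L=E\big[1_G(D_A\otimes R_B+R_A\otimes D_B+D_A\otimes D_B)\big]+F_0.$$

*(ii) For signed measures $F_A,F_B$ on the samples of the two pieces,*

$$\|E[1_GF_A\otimes F_B]\|\le(1+C\delta)\sup\|F_A\|\,\|F_B\|.$$

*(iii)* $\displaystyle\|E[1_GD_A\otimes R_B]\|^2\lesssim\sup\sum_\ell\alpha^\ell|D_A|_\ell^2+p\sup\|D_A\|^2.$

*(iv) On every list of mass at least $1/4$, $\sum_\ell(3/4)^\ell|F|_\ell^2\lesssim\|F\|^2$.*

*Proof.* See appendix.

Part (iii) says that high-order dependence inside a piece is hidden when the contents of that piece are unknown. The next lemma starts the induction. Call a list *clear* if both $\phi$ and $\phi+w_L$ are at distance at least $1/W$ from the integers.

**Lemma 2.** *If $n_L\ge1$ and $1/4\le w_L\le7W$, then*

$$\|D_L\|\lesssim w_L^{-1/2}+w_L\,p^{1/6}.$$

*The first term can be omitted if $L$ is clear.*

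*Proof.* See appendix.

**Lemma 3.** *For every $\ell\ge1$ and every list with $w_L\ge W$, we have $|D_L|_\ell\le C_\ell\,\varepsilon$.*

*Proof.* See appendix.

The bound in Lemma 3 holds for every starting point and does not grow with the length of the list. This is what allows $f$ to vanish arbitrarily slowly in the main theorem.

**Theorem 1.** *Suppose Assumption 1 holds. There are constants $f_0>0$ and $C$, depending only on $\kappa$, such that whenever $f\le f_0$,*

$$\chi^2(P\|R)\le Cf^{1/10},\qquad H(R^*)-H(P)=\mathrm{KL}(P\|R^*)\le Cf^{1/10}.$$

*In particular, the total variation distances $\mathrm{TV}(P,R)$ and $\mathrm{TV}(P,R^*)$ are at most $Cf^{1/20}$.*

*Proof.* See appendix.

Randomized systematic sampling can have zero joint inclusion probabilities (Tillé, 2006). An example of this kind shows that $f\to0$ is necessary for a result that is uniform over populations.

**Theorem 2.** *For every $N\ge8$ and $2\le n\le N/2$, there are inclusion probabilities satisfying Assumption 1 with $\kappa=6$ for which $\mathrm{TV}(P,R)$, $\mathrm{TV}(P,R^*)$ and $H(R^*)-H(P)$ are all at least $f^2/1152$.*

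*Proof.* See appendix.

## 3. Inference with a Nonprobability Sample

Let $S_A$ be a nonprobability sample, selected independently of the randomization in (1). Take any confidence interval computed from the two samples, the weights and independent bootstrap draws. By Theorem 1, its coverage probabilities under $P$ and $R^*$ differ by at most $Cf^{1/20}$. This includes DSM with scores estimated from the same data, whether or not the score models are correct.

Most matching theory is written for independent observations, so we also compare $P$ with independent sampling. Suppose the population records $V_1,\dots,V_N$ are independent with common law $\nu$. A record may contain the covariates, the outcome and the indicator of membership in $S_A$. Let $s(V_i)\in[1,\kappa]$ be a size measure, and put

$$p_i=\frac{n\,s(V_i)}{\sum_js(V_j)},\qquad p^0(v)=\frac{f\,s(v)}{\int s\,d\nu}.$$

In the *independent model*, $S_B$ is a uniformly chosen set of $n$ labels. Given $S_B$, the records are independent, with law $(p^0/f)\,\nu$ inside $S_B$ and law $\{(1-p^0)/(1-f)\}\,\nu$ outside.

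**Theorem 3.** *For $f$ below a constant depending on $\kappa$, and for every $\nu$, the laws of $(V_1,\dots,V_N,S_B)$ under randomized systematic sampling and under the independent model are within $Cf^{1/20}$ in total variation.*

*Proof.* See appendix.

Hence, as $f\to0$, a procedure has a given limiting coverage under the survey design if and only if it has that coverage in the independent model.

We now turn to Kalay's interval, for a fixed population of covariates and a fixed $S_A$. With known scores, each $i\in\mathcal U$ has a fixed set $\mathcal J_M(i)\subset S_A$ of $M$ donors. Let $g_i$ be the prognostic score and $\mu=N^{-1}\sum_ig_i$. Define

$$K_M(j)=\sum_{i\in S_B}1\{j\in\mathcal J_M(i)\},\qquad \bar K_M(j)=\sum_{i\in S_B}d_i1\{j\in\mathcal J_M(i)\},\qquad \hat N=\sum_{i\in S_B}d_i.$$

The de-biased estimator and its bootstrap residual are

$$\hat\mu=\frac1{\hat N}\Big\{\sum_{j\in S_A}\frac{\bar K_M(j)}M(y_j-g_j)+\sum_{i\in S_B}d_ig_i\Big\},$$

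$$\hat q=\frac1{\hat N}\Big\{\sum_{j\in S_A}\eta_j\frac{\bar K_M(j)}M(y_j-g_j)+\sum_{i\in S_B}\eta_i'd_i(g_i-\hat\mu)\Big\}.$$

The multipliers $\eta_j,\eta_i'$ are independent draws from a bounded law with mean zero and variance one. Let $\hat q_a$ be the $a$-quantile of $\hat q$ given the data.

**Assumption 2.**

(i) $M$ is fixed, the scores are known, the $g_i$ are uniformly bounded, and $N^{-1}\sum_i(g_i-\mu)^2$ is bounded away from zero.

(ii) The errors $\epsilon_j=y_j-g_j$, $j\in S_A$, are independent of each other and of $S_B$, with mean zero and uniformly bounded fourth moments.

(iii) $\sum_jK_M(j)^4=O_p(n)$.

Part (ii) says that the prognostic score is correct. Part (iii) limits the reuse of donors, and corresponds to the moment bounds in Lemma 3 of Abadie and Imbens (2006).

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $n\to\infty$ and $f\to0$. Under randomized systematic sampling, for every $a\in(0,1)$,*

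$$\Pr\big(\hat\mu-\hat q_{1-a/2}\le\mu\le\hat\mu-\hat q_{a/2}\big)\to1-a.$$

*Proof.* See appendix.

## 4. Conclusion

With comparable weights and a vanishing sampling fraction, no test can asymptotically distinguish a randomized systematic sample from a maximum entropy sample. Results on consistency, limiting distributions and coverage therefore pass between the two designs without a separate analysis of each estimator.

The exponents are not optimized, and the constants are not intended for numerical use at a given sampling fraction. We also do not show that the wild bootstrap may ignore the estimation of the scores. Theorem 3 reduces that question to the corresponding one for independent observations.

## Appendix A. Proofs

In A.1–A.5, $N,w,n$ denote the number of units, the mass and the sample size of the list under discussion. Its probabilities lie in $[p/\kappa,p]$, so $w/p\le N\le\kappa w/p$. Throughout, $p$ is sufficiently small. An *$\alpha$-random subset* contains each unit independently with probability $\alpha$. We write $\|\cdot\|_2$ for the Euclidean norm of a vector, or of the off-diagonal entries of a matrix.

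### A.1. Preliminary Results

**Result 1.** *For any set of units, $\max_kQ_L(|S|=k)\lesssim(1+w)^{-1/2}$. For a list with $w\ge1/4$,*

$$Z_L=(1+O(p))\,e^{-w}w^n/n!\asymp(1+w)^{-1/2}.$$

*If $w\ge1$ and $i\ne j$, then under $R_L$,*

$$E(I_i-p_i)=O\Big(\frac pw+\frac{p^2}{\sqrt w}\Big),\qquad E(I_i-p_i)(I_j-p_j)=-\frac{p_ip_j}w\Big\{1+O\Big(p+\frac1w\Big)\Big\}.$$

*Proof.* Put $\zeta=e^{\mathrm i\theta}-1$. For $|J|=r\le2$, Fourier inversion gives

$$Z_L\,E\prod_{i\in J}(I_i-p_i)=\prod_{i\in J}p_i(1-p_i)\int_{-\pi}^{\pi}\zeta^re^{-\mathrm in\theta}\prod_{l\notin J}(1+p_l\zeta)\,\frac{d\theta}{2\pi}.$$

Both $|1+p_l\zeta|$ and $|e^{p_l\zeta}|$ are at most $e^{-cp_l\theta^2}$. With $r=0$ and $k$ in place of $n$, this proves the first claim.

By telescoping, the last product differs from $e^{w\zeta}$ by at most $Cp(w\theta^2+|\theta|)e^{-cw\theta^2}$. Replacing it by $e^{w\zeta}$ therefore changes the integral by $O(p(1+w)^{-(r+1)/2})$. After this replacement, the integral equals $e^{-w}w^n/n!$ multiplied by

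$$1,\qquad \frac{n-w}w,\qquad\frac{(n-w)^2-n}{w^2}$$

for $r=0,1,2$, respectively. Stirling's formula and $|n-w|<1$ complete the proof. ∎

**Result 2.** *Let $Y$ be the mass of an $\alpha$-random subset of $N$ units. Let $\Lambda$ be a union of intervals of length at most $2p$ whose left endpoints are at least $1/2$ apart. Then*

$$\Pr(Y\in\Lambda)\lesssim p+\{1+N\alpha(1-\alpha)\}^{-1/2}.$$

*Proof.* Represent the subset as the first $k$ units of a random ordering, where $k$ is an independent binomial variable. Fix the ordering. At most $2\kappa+1$ values of $k$ put $Y$ in any one interval. Values that belong to different intervals differ by at least $1/(4p)$. A unimodal distribution gives a set with this spacing probability at most $4p$ plus twice its largest atom. The largest binomial atom is $O(\{1+N\alpha(1-\alpha)\}^{-1/2})$. ∎

For a list, let $q_i=P_L(i\in S)$, let $\mathbf p=(p_i)$, and let $X_t^{(i)}$ be (1) with unit $i$ omitted. For $0\le y\le2p$, define

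$$h_y(x)=\lfloor x+y\rfloor-\lfloor x\rfloor\in\{0,1\},\qquad \gamma_i(t,y)=E\big[h_y(X_t^{(i)}+p_i)-h_y(X_t^{(i)})\big].$$

Put $\sigma_t^2=t(1-t)$, $m_t=Eh_y(X_t)$ and $\beta_t=\min\{1,\ p+1/(\sigma_t\sqrt N)\}$.

Expand $h_y(X_t)$ in the orthonormal basis of products of the variables $(1\{t_i\le t\}-t)/\sigma_t$. Let $\omega_\ell$ be the sum of its squared coefficients of degree $\ell$, so that $\omega_1=\sigma_t^2\|\gamma(t,y)\|_2^2$. Define the convex, decreasing function

$$T(u)=\sum_\ell(1-u/\sigma_t^2)^\ell\omega_\ell,\qquad 0<u\le\sigma_t^2.$$

**Result 3.** *For every nonempty list,*

$$\Big\|q-\frac nw\mathbf p\Big\|_2\lesssim\frac1p\int_0^{2p}\!\!\int_0^1\|\gamma(t,y)\|_2\,dt\,dy, \tag{A.1}$$

$$T(u)\lesssim m_t\min\{1,\ p+(Nu)^{-1/2}\},\qquad \sigma_t^2\|\gamma\|_2^2\lesssim m_t\beta_t,\qquad m_t\lesssim\beta_t, \tag{A.2}$$

$$\|q-\mathbf p\|_2^2\lesssim p^2+\frac{\log^2(2N)}N. \tag{A.3}$$

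*Proof.* Conditioning on $t_i$ gives $q_i=\int_0^1Eh_{p_i}(X_t^{(i)})\,dt$. Put $\Gamma_i=p^{-1}\int_0^{2p}\int_0^1|\gamma_i|\,dt\,dy$ and

$$k_{il}(x)=\int_0^{p_l}h_{p_i}(x+y)\,dy=\int_0^{p_l}\{h_{y+p_i}(x)-h_y(x)\}\,dy.$$

This is a mixed second difference of an antiderivative of $\lfloor x\rfloor$, so $k_{il}=k_{li}$. The identity $h_{p_i}(x+y)-h_{p_i}(x)=h_y(x+p_i)-h_y(x)$ gives

$$\Big|\int_0^1Ek_{il}(X_t^{(i)})\,dt-p_lq_i\Big|\le p\Gamma_i.$$

The second expression for $k_{il}$ shows that replacing $X_t^{(i)}$ by $X_t$ changes this integral by at most $2p\Gamma_i$. By symmetry,

$$|p_lq_i-p_iq_l|\le3p(\Gamma_i+\Gamma_l).$$

Sum over $l$, use $\sum_lq_l=n$, and take the norm in $i$. This gives $\|wq-n\mathbf p\|_2\le6pN\|\Gamma\|_2$, and (A.1) follows from Minkowski's inequality.

For (A.2), hide the indicators $1\{t_i\le t\}$ on an independent $(u/\sigma_t^2)$-random subset, of size $N'$. Then $T(u)$ is the mean square of the conditional expectation of $h_y(X_t)$ given the remaining indicators. By Result 2, that conditional expectation is at most $C\{p+(1+N'\sigma_t^2)^{-1/2}\}$. It is also at most one, and its mean given the hidden subset is $m_t$. Since $E(1+N')^{-1}\le\sigma_t^2/(Nu)$, the first bound follows. The second follows from $\omega_1\le2T(\sigma_t^2/2)$. The third is Result 2.

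Finally,

$$\int_0^1\frac{\beta_t}{\sigma_t}\,dt\lesssim p+\frac{\log(2N)}{\sqrt N},\qquad \Big\|\Big(\frac nw-1\Big)\mathbf p\Big\|_2\le\frac\kappa{\sqrt N}. \tag{A.4}$$

These bounds, with (A.1) and (A.2), give (A.3). ∎

### A.2. Lemma 1

We first show that, for every sample $S$ of size $n$,

$$\bar R(S):=E[1_G(R_A\otimes R_B)(S)]\le(1+C\delta)R_L(S). \tag{A.5}$$

Order $S$ at random. Let $A_k$ consist of its first $k$ units together with an independent $\alpha$-random subset of $L\setminus S$, whose mass we call $Y$. Let $B_k=L\setminus A_k$. Then

$$\frac{\bar R(S)}{R_L(S)}=E\sum_k1_G(A_k)\,1\{n_{A_k}=k\}\binom nk\alpha^k(1-\alpha)^{n-k}\frac{Z_L}{Z_{A_k}Z_{B_k}}.$$

Consider a nonzero term, and write $A=A_k$, $B=B_k$ and $x=w_A-\alpha w$. By Result 1, the term equals

$$(1+O(p))\Big(1-\frac x{w_A}\Big)^k\Big(1+\frac x{w_B}\Big)^{n-k}.$$

Since $|k-w_A|<1$ and $|n-k-w_B|<1$, this is at most $(1+Cp)\exp(|x|/w_A+|x|/w_B)$. On $G$ it is therefore at most $1+C\delta$.

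It remains to count the nonzero terms. The equation $n_{A_k}=k$ says that $k-w_{A_k}$ lies in a fixed half-open interval of length one. This sequence has increments in $[1-p,1)$, so there are at most two solutions. There are two only if one of them is within $p$ of the left end of the interval. Given the ordering of $S$, this requires $Y$ to lie in a set of the kind in Result 2. As $\alpha(N-n)\gtrsim1/p$, its probability is $O(\sqrt p)$. This proves (A.5).

*Part (i).* We have $P_L=E[P_A\otimes P_B]$, so

$$F_0=(\bar R-R_L)+E[1_{G^c}P_A\otimes P_B].$$

Bernstein's inequality gives $\Pr(G^c)\le2\exp(-c\delta^2\alpha w/p)\le2\exp(-cwp^{-1/12})$. Also,

$$\min_SR_L(S)\ge(p/\kappa)^ne^{-2w}\ge\exp\{-Cw\log(1/p)\}.$$

Hence the second part of $F_0$ has norm at most $\Pr(G^c)/\sqrt{\min_S R_L(S)}\lesssim p$. By (A.5),

$$\|\bar R-R_L\|^2\le(1+C\delta)-2\Pr(G)+1\lesssim\delta.$$

*Part (ii).* By the Cauchy–Schwarz inequality,

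$$\big(E[1_G(F_A\otimes F_B)(S)]\big)^2\le\bar R(S)\,E\Big[1_G\frac{(F_A\otimes F_B)(S)^2}{(R_A\otimes R_B)(S)}\Big],$$

with $0/0=0$. Divide by $R_L(S)$, apply (A.5), and sum over $S$.

*Part (iv).* For $O\subset L$, let $F^O$ be the density, relative to $Q_O$, of the marginal of $F$ on $O$. Parseval's identity gives $\|F^O\|_{L^2(Q_O)}^2=\sum_{J\subset O}\hat F(J)^2$. Hence, for a $\rho$-random subset $O$,

$$E\|F^O\|_{L^2(Q_O)}^2=\sum_\ell\rho^\ell|F|_\ell^2. \tag{A.6}$$

By Result 1, the marginal of $R_L$ on $O$ has density at most $C\{(1+w)/(1+w_{L\setminus O})\}^{1/2}$ relative to $Q_O$. By Cauchy–Schwarz, $\|F^O\|^2_{L^2(Q_O)}$ is at most this factor times $\|F\|^2$. For $\rho=3/4$, Chebyshev's inequality gives $\Pr(w_{L\setminus O}<w/8)\lesssim p/w$. The factor therefore has bounded expectation.

*Part (iii).* Let $e_A=1_GD_A/Q_A$, and let $(A',B')$ be an independent copy of $(A,B)$. The squared norm in question equals

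$$E\Big[\frac{Z_L}{Z_BZ_{B'}}\sum_{|S|=n}Q_L(S)\,e_A(S\cap A)\,e_{A'}(S\cap A')\Big].$$

Put $O=A\cap A'$ and $O^*=L\setminus(A\cup A')$. Where the summand is nonzero,

$$|S|=n_A+n_{A'}-|S\cap O|+|S\cap O^*|.$$

Summing over $S\cap O^*$ therefore gives a factor that depends on the rest of $S$ only through $S\cap O$. By Result 1, this factor is at most $C(1+w_{O^*})^{-1/2}$. We can then sum separately over the samples in $A\setminus O$ and $A'\setminus O$. This replaces $e_A$ and $e_{A'}$ by their marginal densities $e_A^O$ and $e_{A'}^O$.

When $G$ holds for both copies, $Z_L$, $Z_B$ and $Z_{B'}$ are all of order $w^{-1/2}$. By Cauchy–Schwarz and the symmetry between $A$ and $A'$, the squared norm is at most

$$C\,E\Big[\Big(\frac w{1+w_{O^*}}\Big)^{1/2}\|e_A^O\|_{L^2(Q_O)}^2\Big].$$

Given $A$, the set $O$ is an $\alpha$-random subset of $A$. So by (A.6), the event $w_{O^*}\ge w/8$ contributes at most $C\sup\sum_\ell\alpha^\ell|D_A|_\ell^2$.

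The set $O^*$ is $(1-\alpha)^2$-random, so the opposite event has probability $O(p/w)$. On it we use $\|e_A^O\|^2_{L^2(Q_O)}\le1_G\|D_A\|^2/Z_A\lesssim\sqrt w\sup\|D_A\|^2$. Its contribution is $O(p\sup\|D_A\|^2)$. ∎

### A.3. Lemma 2

*One selected unit.* If $n=1$, then $w<2$ and $N\asymp1/p$. Given the order of the other units, at most $\kappa+1$ of the $N$ positions for unit $i$ lead to its selection. Hence $q_i\lesssim p$. Since $R_L(\{i\})=(1+O(p))p_i/w$, we obtain $\|D_L\|\lesssim1$.

Suppose in addition that $L$ is clear. If $\min(t,1-t)\le1/(8W)$, the integrand defining $\gamma_i$ vanishes unless the mass between $t$ and the nearer end is at least $1/W-3p$. That mass has mean at most $1/(4W)$. Bernstein's inequality gives $|\gamma_i|\le2e^{-c/(Wp)}$, which is negligible.

Given the ordering, $h_y(X_t)=1$ on at most $C$ of the $N+1$ spacings between the ordered times. Each spacing has mean $1/(N+1)$, so $\int_0^1m_t\,dt\lesssim p$. Over the remaining range of $t$, (A.2) and Cauchy–Schwarz give

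$$\int\|\gamma\|_2\,dt\lesssim\Big(\int m_t\,dt\Big)^{1/2}\Big(\int\frac{\beta_t}{\sigma_t^2}\,dt\Big)^{1/2}\lesssim\sqrt p\,(pW)^{1/4}.$$

By (A.1), $\|D_L\|\lesssim p^{2/9}\le p^{1/6}$.

*Clear lists.* Let $n\ge2$. Cut at the time when $EX_t$ is halfway between the first two integers in $(\phi,\phi+w]$. Both pieces have expected mass at least $1/2$, and the first has expected mass at most $3/2$. Lemma 1 applies because $1/(14W)\ge p^{1/4}$.

On $G$, the cut lies within $3\delta/2$ of a half-integer. So if $L$ is clear, both pieces are clear, have mass at least $1/4$, and have sample sizes $1$ and $n-1$. Let $a_n$ be the supremum of $\|D_L\|$ over the clear lists in the lemma with sample size $n$. Lemma 1(i)–(ii) gives

$$a_n\le Cp^{1/6}+(1+Cp^{1/6})a_{n-1}.$$

Since $np^{1/6}\lesssim1$, it follows that $a_n\lesssim np^{1/6}$.

*General lists.* Make the same cut, or the corresponding cut between the last two integers. Let $A$ be the piece with one selected unit that is cut off, and let $B$ be the rest. On $G$ we have $\|D_A\|\lesssim1$ and $w_B\asymp w$. We claim that

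$$\|D_L\|\lesssim p^{1/6}+w^{-1/2}+\sup\|D_B\|.$$

For $w\le3$, this follows from Lemma 1(i)–(ii). For $w>3$, we have $\alpha\le3/(2w)$. Parts (iii) and (iv), with $|D_A|_0=0$, then bound the term $D_A\otimes R_B$ by $C(\alpha+p)^{1/2}$. Part (ii) bounds the other two terms.

Apply the claim at most once at each end. What remains is either clear or has one selected unit. In the latter case $w$ is bounded, so the bound $O(1)$ suffices. ∎

### A.4. Lemma 3

By Lemmas 2 and 1(iv),

$$\|D_L\|\lesssim\varepsilon\quad\text{and}\quad|D_L|_\ell\le C_\ell\varepsilon\qquad\text{when }W\le w\le7W. \tag{A.7}$$

**Order one.** Since $N\ge W/p$, (A.3) gives $\|q-\mathbf p\|_2^2\lesssim p\varepsilon^2$. Result 1 gives the same bound for the inclusion probabilities of $R_L$. Hence $|D_L|_1\lesssim\varepsilon$.

**Order two.** Let $w>7W$, and put $\Sigma_{ij}=E(I_i-p_i)(I_j-p_j)$ under $P_L$. By Result 1, it suffices to prove

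$$\|\Sigma+\mathbf p\mathbf p'/w\|_2\lesssim p\varepsilon. \tag{A.8}$$

Let $\tau_0=6W/w$. Starting from $[0,1]$, cut every interval longer than $\tau_0$ at a uniform point of its middle third. Do this independently of the times $t_i$, until no such interval remains. Call all the intervals created *blocks*, and the final ones *leaves*. A block $b$ has length $\tau_b>\tau_0/3$ and contains $N_b$ units. Lengths decrease geometrically along any nested chain of blocks.

Each pair of units either lies in one leaf or is separated by exactly one pair of sibling blocks. We decompose $\Sigma$ accordingly. The cuts are held fixed in Steps 1–3.

*Step 1: Leaves.* For a leaf $b$, condition on which units fall before it and in it. For distinct $i,j$ in the leaf, let $\Xi^b_{ij}$ be the conditional mean of $(I_i-p_i)(I_j-p_j)$ plus $p_ip_j/(\tau_bw)$. Set all other entries to zero.

We have $2W<\tau_bw\le6W$. If the mass of the leaf is within a factor $1\pm\delta$ of $\tau_bw$, then (A.7) and Result 1 give $\|\Xi^b\|_2\lesssim p\varepsilon$. The opposite event has probability at most $2e^{-c\delta^2W/p}$. On it, $\|\Xi^b\|_2\le2N_b$, and $EN_b^4\lesssim(W/p)^4$. Thus $E\|\Xi^b\|_2^2\lesssim p^2\varepsilon^2$.

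Each entry is nonzero with probability at most $\tau_b^2$. Cauchy–Schwarz therefore gives $\|E\,\Xi^b\|_2\lesssim\tau_bp\varepsilon$. The lengths of the leaves sum to one. Hence the leaves contribute $-\mathbf p\mathbf p'/w$ to $\Sigma$, up to an error of norm $O(p\varepsilon)$.

*Step 2: Siblings.* Let $q^b$ be the inclusion probabilities of the list in block $b$, and put $v^b_i=1\{t_i\in b\}(q_i^b-p_i)$. Let $b$ and $b'$ be left and right siblings that meet at time $z$. By conditional independence, they contribute the matrix with entries $E[v_i^bv_j^{b'}]$, and its transpose.

The vector $v^b$ is determined by the variables $\min(t_l,z)$. Given these, $\Pr(t_j\in b')\le\tau_{b'}/(1-z)$. Similarly, $v^{b'}$ is determined by the variables $\max(t_l,z)$, and given these, $\Pr(t_i\in b)\le\tau_b/z$. Therefore

$$\big(Ev_i^bv_j^{b'}\big)^2\le E\big[(v_i^b)^21\{t_j\in b'\}\big]\,E\big[(v_j^{b'})^21\{t_i\in b\}\big]\le\frac{\tau_b\tau_{b'}}{\sigma_z^2}\,E(v_i^b)^2\,E(v_j^{b'})^2.$$

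Write $z(b)$ for the cut that created $b$. The total contribution of all siblings has norm at most

$$\sum_b\frac{\tau_b}{\sigma_{z(b)}}E\|v^b\|_2^2. \tag{A.9}$$

Because cuts lie in middle thirds, $\sigma_t\le3\sigma_{z(b)}$ for all $t\in b$.

Every block has $EN_b\ge2W/p$. So (A.3) and a binomial tail bound give $E\|v^b\|_2^2\lesssim p\varepsilon^2$. Blocks that touch $0$ or $1$ have $\tau_b/\sigma_{z(b)}\lesssim\sqrt{\tau_b}$, and these terms have a bounded sum. Such blocks contribute $O(p\varepsilon^2)$ to (A.9). From now on, consider only the other blocks, whose endpoints are both cuts.

*Step 3: A spectral bound for each block.* For $t\in b$, let $\theta$ be its relative position in $b$, and put $\vartheta_b=\theta(1-\theta)$. Let $\gamma^b(t,y)$ be the vector $\gamma(\theta,y)$ of the list in $b$. Apply (A.1), (A.4) and Cauchy–Schwarz, noting that $\vartheta_b^{-3/4}$ is integrable in $\theta$. This gives

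$$\tau_b\|v^b\|_2^2\lesssim\frac{\tau_b}{1+N_b}+\frac1p\int_0^{2p}\!\!\int_b\vartheta_b^{3/4}\|\gamma^b(t,y)\|_2^2\,dt\,dy. \tag{A.10}$$

The first term contributes to (A.9) at most

$$C\int_0^1\sigma_t^{-1}\sum_{b\ni t}\frac1{N\tau_b}\,dt\lesssim\frac1{N\tau_0}\lesssim\frac pW.$$

For the second term, fix $t$ and $y$, and let $T$ and $\omega_\ell$ refer to the whole list $L$. Label each unit as before, inside or after $b$. The expected conditional variance of $1\{t_l\le t\}$ given its label is $\tau_b\vartheta_b$. So the label explains a fraction $\rho=1-\tau_b\vartheta_b/\sigma_t^2$ of its variance.

For a unit $i$ in $b$, $\gamma_i^b$ is the conditional expectation, given the labels of the other units, of the difference of $h_y(X_t)$ in coordinate $i$. Unit $i$ is in $b$ with probability $\tau_b$, independently of those labels. By orthogonality,

$$E\|\gamma^b(t,y)\|_2^2=\frac{\tau_b}{\sigma_t^2}\sum_{\ell\ge1}\ell\rho^{\ell-1}\omega_\ell=-\tau_b\,T'(\tau_b\vartheta_b).$$

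Let $u$ be the power of two with $u<\tau_b\vartheta_b\le2u$. Then $u<\sigma_t^2$, and the convexity of $T$ gives

$$\vartheta_b^{3/4}\,E\|\gamma^b(t,y)\|_2^2\le4(\tau_b/u)^{1/4}\{T(u/2)-T(u)\}. \tag{A.11}$$

*Step 4: Summing over scales.* We now average over the cuts, on which $T$ does not depend.

A block $b\ni t$ associated with $u$ has $\tau_b\gtrsim\max(u,\tau_0)$ and has an endpoint within $4u$ of $t$. That endpoint is the cut of one of its ancestors. An ancestor of length $\tau'$ places its cut that close to $t$ with conditional probability $O(u/\tau')$. Summing along the chain, such a block with length in $[\tau,2\tau)$ exists with probability $O(u/\tau)$. At most two blocks containing $t$ have length in that range.

Summing over dyadic $\tau$, the expected total of $(\tau_b/u)^{1/4}$ over the blocks associated with $u$ is at most $C\min\{1,(u/\tau_0)^{3/4}\}$. Hence the expected sum of (A.11) over $b\ni t$ is at most

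$$C\sum_{u<\sigma_t^2}\min\{1,(u/\tau_0)^{3/4}\}\{T(u/2)-T(u)\}\lesssim m_t\{p+(N\tau_0)^{-1/2}\}\lesssim\beta_t\sqrt{p/W}.$$

Here $u$ runs over powers of two. The terms with $u\ge\tau_0$ telescope to at most $T(\tau_0/2)$, which (A.2) bounds. The terms with $u<\tau_0$ are bounded by a geometric series, by (A.2) and because $3/4>1/2$.

Integrate against $\sigma_t^{-1}dt$ and use (A.4). The second term in (A.10) contributes to the expectation of (A.9) at most

$$C\Big(p+\frac{\log(2N)}{\sqrt N}\Big)\sqrt{\frac pW}\lesssim p\varepsilon.$$

The left side of (A.8) does not depend on the cuts, so (A.8) follows.

**Higher orders.** Let $\ell\ge3$, and assume the lemma for all lower orders. For $w>3W$, apply Lemma 1 with $\alpha=1/2$. On $G$, both halves have mass at least $W$.

The coefficient of $E[1_GF_A\otimes F_B]$ at $J$ is $E[1_G\hat F_A(J\cap A)\hat F_B(J\cap B)]$. Separate the events $|J\cap A|=j$, apply Cauchy–Schwarz to each, and sum over $|J|=\ell$. This gives

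$$\big|E[1_GF_A\otimes F_B]\big|_\ell\le\sum_{j=0}^\ell\Big\{2^{-\ell}\binom\ell j\Big\}^{1/2}\sup|F_A|_j\,|F_B|_{\ell-j}.$$

For either half, $|R|_0=1$, $|D|_0=0$, and $|R|_j\le C_j$ by Lemma 1(iv). Lemma 1(i) therefore gives

$$|D_L|_\ell\le C_\ell\,\varepsilon+2^{1-\ell/2}\sup\max(|D_A|_\ell,|D_B|_\ell).$$

Since $2^{1-\ell/2}<1$, induction on the number of units, starting from (A.7), completes the proof. ∎

### A.5. Theorem 1

We first show that $\|D_L\|\lesssim\varepsilon$ for every list with $w\ge W$. For $w\le3W$, this is (A.7). Otherwise, cut at time $1/2$ and let $x=\sup\max(\|D_A\|,\|D_B\|)$. For either half and any $\ell_0$, Lemmas 3 and 1(iv) give

$$\sum_\ell2^{-\ell}|D|_\ell^2\le C_{\ell_0}\varepsilon^2+C(2/3)^{\ell_0}x^2.$$

In Lemma 1(i), apply part (iii) to the two linear terms and part (ii) to the quadratic term. We obtain

$$\|D_L\|\le C_{\ell_0}\varepsilon+C\{(2/3)^{\ell_0}+p\}^{1/2}x+2x^2,$$

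where $C$ does not depend on $\ell_0$. Fix $\ell_0$ large, and take $p$ small, so that the coefficient of $x$ is at most $1/4$. Then

$$\|D_L\|\le C_*\varepsilon+x/4+2x^2,$$

where we choose $C_*$ to exceed the constant for $\|D_L\|$ in (A.7). Take $p$ small enough that $2C_*\varepsilon\le1/8$. Then $x\le2C_*\varepsilon$ implies $\|D_L\|\le2C_*\varepsilon$. Induction on the number of units proves the claim.

For the whole population, $w=n$ is an integer. So $R_L=R$ for every starting point, and $P$ is the average of $P_L$ over $\phi$. If $n\ge W$, the claim gives $\|P-R\|\lesssim\varepsilon$. If $n<W$, the list is clear except with probability $2/W$, and Lemma 2 gives

$$\|P-R\|\lesssim Wp^{1/6}+1/W\lesssim\varepsilon.$$

Thus $\chi^2(P\|R)\lesssim p^{1/10}\lesssim f^{1/10}$.

Both $\log R(S)$ and $\log R^*(S)$ are affine in the inclusion indicators. Each therefore has the same mean under $P$ as under $R^*$. It follows that

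$$H(R^*)-H(P)=\mathrm{KL}(P\|R^*)=\mathrm{KL}(P\|R)-\mathrm{KL}(R^*\|R)\le\chi^2(P\|R).$$

Pinsker's inequality gives the bounds in total variation. ∎

### A.6. Theorem 2

Let $m=\lceil2N/n\rceil$, and set $p_1=p_2=1/(2m)$. Since $2(N-2)\le nm-1\le3(N-2)$, we can give the other units probabilities in $\{2/m,3/m\}$ that sum to $n-1/m$. Then Assumption 1 holds with $\kappa=6$, and $p\le3/4$.

Modulo $1/m$, the earlier of units 1 and 2 occupies $(\phi,\phi+1/(2m)]$, and the later occupies $(\phi+1/(2m),\phi+1/m]$. All integers are zero modulo $1/m$. Hence $P(1,2\in S)=0$.

Both $R$ and $R^*$ have the form $\prod_{i\in S}o_i$ up to normalization, with $o_i/o_j\le24$. For $R$, this follows from $o_i=p_i/(1-p_i)$. For $R^*$, nonpositive covariances give

$$\frac{o_i}{o_j}=\frac{R^*(i\in S,\ j\notin S)}{R^*(j\in S,\ i\notin S)}\le\frac{p_i}{p_j(1-p_i)}\le24.$$

Exchanging any pair of labels with $\{1,2\}$ replaces at most two members of a sample. So under either design, every joint inclusion probability is at most $24^2$ times that of $\{1,2\}$. Their average is $n(n-1)/\{N(N-1)\}\ge f^2/2$. Both designs therefore give the event $\{1,2\in S\}$ probability at least $f^2/1152$.

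This proves the bounds in total variation. The entropy bound follows from $\mathrm{KL}(P\|R^*)\ge-\log\{1-R^*(1,2\in S)\}$. ∎

### A.7. Theorem 3

By Theorem 1, applied conditionally on the records, we may replace $P$ by $R$. Let $Q^0$ be Poisson sampling with probabilities $p_i^0=p^0(V_i)$. Relative to $\nu^N$ times counting measure, the rejective model has density $Q(S)/Z$, where $Z=Q(|S|=n)$. The independent model has density $Q^0(S)/Z^0$, where $Z^0=\binom Nnf^n(1-f)^{N-n}$. Result 1 gives $Z/Z^0=1+O(f)$ for all values of the records.

We have $p_i=zp_i^0$, where $z=N\int s\,d\nu/\sum_is(V_i)$ lies in $[1/\kappa,\kappa]$. Put $o_i=p_i^0/(1-p_i^0)$. Then

$$\log\frac{Q(S)}{Q^0(S)}=n\log z+\sum_{i\notin S}\log\{1-(z-1)o_i\}=(z-1)\Big(n-\sum_{i\notin S}o_i\Big)+O\big(n(z-1)^2\big).$$

In the independent model, $\sum_{i\notin S}o_i$ has mean $n$ and variance $O(Nf^2)$. Also, $\sum_is(V_i)$ has mean $N\int s\,d\nu$ and variance $O(N)$, so $E(z-1)^2\lesssim1/N$. By Cauchy–Schwarz, the log likelihood ratio $\lambda$ of the two models satisfies $E|\lambda|\lesssim f$. Their total variation distance is $E(1-e^\lambda)_+\le E|\lambda|\lesssim f$. ∎

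### A.8. Theorem 4

By Theorem 1, we may work under $R^*$, and Assumption 2(iii) carries over. We use two published results for this design.

* **Hájek (1964, Theorem 7.1).** Let the $a_i$ be uniformly bounded, and let $\bar a$ be their mean with weights $p_i(1-p_i)$. If $\sum_ip_i(1-p_i)(a_i-\bar a)^2\to\infty$, then $\sum_ia_i(I_i-p_i)$ is asymptotically normal with mean zero and this variance.
* **Pemantle and Peres (2014, Theorem 3.1).** If $\Psi$ changes by at most one when one indicator changes, then $\Pr(|\Psi-E\Psi|>x)\le2e^{-x^2/(8n)}$. Their theorem covers independent indicators conditioned to sum to $n$.

Put $a_i=fd_i(g_i-\mu)$ and $b_j=f\bar K_M(j)/M$. The $a_i$ are bounded, $\sum_ip_ia_i=0$, and $b_j\le\kappa K_M(j)$. Moreover,

$$f\hat N(\hat\mu-\mu)=\sum_{j\in S_A}b_j\epsilon_j+\sum_{i\in S_B}a_i. \tag{A.12}$$

Let $v_N=n^{-1}\sum_ip_ia_i^2$, which is bounded above and away from zero. Since $\bar a=O(f)$, the last sum in (A.12) is asymptotically normal with variance $nv_N$.

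Let $\Omega=n^{-1}\sum_jb_j^2\operatorname{Var}(\epsilon_j)=O_p(1)$, and define $\Omega_x$ by replacing $b_j$ with $\min(b_j,x)$. Changing one indicator changes $\Omega_x$ by $O(x/n)$. So $\Omega_x-E\Omega_x=o_p(1)$ for each fixed $x$. Also, $0\le\Omega-\Omega_x\le x^{-2}O_p(1)$ uniformly in $x$, by Assumption 2(iii). Hence $\Omega=u_N+o_p(1)$ for a bounded nonrandom sequence $u_N$.

Given $S_B$, Lyapunov's theorem applies to $n^{-1/2}\sum_jb_j\epsilon_j$, because $n^{-2}\sum_jb_j^4=o_p(1)$. Its conditional characteristic function at $\theta$ is therefore $e^{-u_N\theta^2/2}+o_p(1)$. It follows that (A.12), divided by $\{n(u_N+v_N)\}^{1/2}$, converges to a standard normal law. Since $f\hat N\asymp n$, we also have $\hat\mu-\mu=o_p(1)$.

Given the data, $f\hat N\hat q$ is a sum of independent centered terms with total variance

$$\sum_jb_j^2\epsilon_j^2+\sum_{i\in S_B}f^2d_i^2(g_i-\hat\mu)^2=n(u_N+v_N)+o_p(n).$$

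For the first sum, this follows from Chebyshev's inequality given $S_B$. For the second, it follows from the consistency of $\hat\mu$ and the concentration bound. The fourth moments of the terms sum to $O_p(n)$.

By Lyapunov's theorem, the conditional law of $f\hat N\hat q/\{n(u_N+v_N)\}^{1/2}$ converges in probability to the standard normal law. Its quantiles converge as well, which gives the stated coverage. ∎
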